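# NO WORST DISTRIBUTION FOR THE ONE-SIDED KOLMOGOROV–SMIRNOV STATISTIC IN THREE OR MORE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

Let $M_F$ be the supremum of the pinned Brownian sheet based on a continuous distribution function $F$ on $\mathbb R^k$, that is, the weak limit of the one-sided Kolmogorov–Smirnov statistic. For $k=2$, Adler and Brown proved that a single $F$ makes $M_F$ stochastically largest. We prove that no such $F$ exists for any $k\ge3$, and that the same holds for the statistic itself at all sufficiently large sample sizes. For $k\ge 3$, a distribution that cannot be improved upon at high levels must have a singular component of a specific kind, and this component allows it to be improved upon at low levels.

**1. Introduction.** On the line, the law of the Kolmogorov–Smirnov (KS) statistic is the same for every continuous distribution function (d.f.) $F$. In $\mathbb R^k$ it depends on $F$, so a confidence bound for an unknown $F$ has to be calibrated against the worst case. Write $F_n$ for the empirical d.f. and $T_n(F)=\sup_x\sqrt n\,(F_n(x)-F(x))$. By Dudley (1966), $T_n(F)$ converges in law to the supremum $M_F$ of a Gaussian field $W_F$.

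Kiefer (1961) found the correct exponential rate for tail bounds that are uniform in $F$. Adler and Brown (1986) obtained the bound $c_k\lambda^{2(k-1)}e^{-2\lambda^2}$ for $P\{M_F>\lambda\}$ at large $\lambda$, and showed that its order is attained. In the plane they proved much more. For the d.f. $G(x)=(x_1+x_2-1)^+$ on the unit square, whose role they credit to Kiefer,

$$P\{M_F>\lambda\}\le P\{M_G>\lambda\}\quad\text{for all continuous }F\text{ and all }\lambda>0.\tag{1.1}$$

We call a continuous d.f. with the property of $G$ in (1.1) *least favourable*. Adler and Brown remark, in their Section 4, that higher dimensions appear to have no counterpart of $G$, but they do not prove this.

Later work gave the leading constant in the tail for sufficiently smooth $F$; see Hogan and Siegmund (1986) and Bai and Kalaj (2021). Such results cannot decide the question. A candidate need not be smooth, and two tails may differ only by a term that is exponentially smaller than either. It is also well known that there is no pointwise smallest copula when $k\ge3$ (see Ahn and Fuchs, 2018), but a least favourable d.f. need not be pointwise smallest. To our knowledge the question has remained open. We settle it as follows.

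THEOREM 1.1. *Let $k\ge3$. For every continuous d.f. $F$ on $\mathbb R^k$ there is a continuous d.f. $F'$ on $\mathbb R^k$ such that either*

$$P\{M_{F'}>\lambda\}>P\{M_F>\lambda\}\quad\text{for all sufficiently large }\lambda,\tag{1.2}$$

*or, for some $\rho>1$,*

$$P\{M_{F'}\le\lambda\}\le P\{M_F\le\lambda\}^{\rho}\quad\text{along a sequence }\lambda\downarrow0.\tag{1.3}$$

*In particular, no least favourable d.f. exists.*

COROLLARY 1.1. *For $k\ge3$ and $n\ge n_0(k)$, no continuous d.f. $F$ on $\mathbb R^k$ makes $T_n(F)$ stochastically largest among continuous d.f.s.*

Most of the work lies in deciding when (1.2) can fail. Call $F$ *tail-maximal* if no continuous $F'$ satisfies (1.2). Call a set $E\subset\mathbb R^k$ *countermonotone in the pair* $\{i,j\}$ if $(a_i-b_i)(a_j-b_j)\le0$ for all $a,b\in E$.

THEOREM 1.2. *If $k\ge3$, a tail-maximal continuous d.f. on $\mathbb R^k$ gives positive probability to a Borel set that is countermonotone in two different pairs of coordinates. In particular, (1.2) can be achieved whenever $F$ has a density.*

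Section 2 contains two Gaussian comparison lemmas that detect exponentially small differences between tails. In Section 3 we exchange two small pieces of mass, and so obtain an ordering condition on the support of a tail-maximal $F$. The comparison uses a variance-preserving change of parameter followed by Slepian's (1962) method, an idea taken from Adler and Brown's proof of (1.1). Section 4 deduces Theorem 1.2 from the ordering condition. Section 5 shows that the resulting singular component is inefficient as $\lambda\downarrow0$, which proves Theorem 1.1.

We finish this section by fixing notation. Let $\mu$ be the measure of $F$. Its *pinned noise* is the centred Gaussian process $W_\mu(f)$, $f\in L^2(\mu)$, with covariance $\mu(fg)-\mu(f)\mu(g)$. Identifying sets with their indicators, we have

$$W_F(x)=W_\mu((-\infty,x]),\qquad M_F=\sup_xW_F(x).$$

The orthants $(-\infty,x]$ can be covered by $(C/\varepsilon)^{2k}$ balls of radius $\varepsilon\le 1$ in $L^2(\mu)$. We use a version of $W_F$ that is bounded and uniformly continuous for this distance. Transforming each coordinate by its own d.f. does not change the law of $M_F$ or of $T_n(F)$, and it preserves the order of each coordinate off a null set. We may therefore take the marginals of $F$ to be uniform on $[0,1]$. We write $S$ for the support of $\mu$ and $F_{ij}$ for the bivariate marginals.

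We use Dudley's entropy bound, Gaussian concentration, and the following consequence of the latter (see Ledoux and Talagrand, 1991). If $X$ is a bounded, separable, centred Gaussian process with variances at most $\sigma^2$, then

$$P\{\sup X>\lambda\}\le\exp\{-(1+o(1))\lambda^2/2\sigma^2\},\qquad\lambda\to\infty.\tag{1.4}$$

**2. Two comparison lemmas.** The first lemma lets us discard a part of the parameter set on which the covariances are not ordered.

LEMMA 2.1. *Let $F,F'$ be continuous d.f.s, let $U,V\subset\mathbb R^k$, and let $\frac14\le\kappa\le\frac12$. Suppose that $W_F$ and $W_{F'}$ have the same law on $U^c$, and that $F(x\wedge y)\le\kappa$ and $F'(x\wedge y)\le\kappa$ for all $x\in U$, $y\in V$. Then*

$$P\{M_{F'}>\lambda\}-P\{M_F>\lambda\}\quad\text{and}\quad P\Big\{\sup_{V^c}W_{F'}>\lambda\Big\}-P\Big\{\sup_{V^c}W_F>\lambda\Big\}$$

*differ by at most $\exp\{-(1+o(1))\lambda^2/[2\kappa(1-\kappa)]\}$.*

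PROOF. Let $W$ be either field, and let $e(B)$ be the indicator of $\{\sup_BW>\lambda\}$. The variable

$$[e(\mathbb R^k)-e(U^c)]-[e(V^c)-e(U^c\cap V^c)]$$

lies in $[-1,1]$ and vanishes unless $e(U)=e(V)=1$. The expectations of $e(U^c)$ and of $e(U^c\cap V^c)$ are the same for the two fields. It therefore suffices to bound the probability that $W(x)+W(y)>2\lambda$ for some $x\in U$, $y\in V$.

Let $p\le\kappa$ be the mass of the intersection of the two orthants, and let $w\ge2p$ be the sum of their masses. Then

$$\operatorname{var}(W(x)+W(y))=w-w^2+2p.$$

This is at most $\frac34$ if $p\le\frac14$, and at most $4p(1-p)$ if $p\ge\frac14$. In both cases it is at most $4\kappa(1-\kappa)$, and (1.4) applies. ∎

The second lemma bounds the gap in Slepian's inequality from below.

LEMMA 2.2. *Let $X,Y$ be centred Gaussian processes with continuous paths on a compact metric space $T$. Suppose that*

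$$\Delta(s,t):=EX(s)X(t)-EY(s)Y(t)$$

*is nonnegative and vanishes for $s=t$. Suppose also that $Y=\xi_1h+\xi_2g+Z$, where $h,g$ are continuous functions and $\xi$ is independent of $Z$, with density proportional to $e^{-q(\xi)/2}$ for a positive definite quadratic form $q$. Assume finally that $h\le1$, that $\{h=1\}$ is the union of nonempty sets $T_+,T_-$ with $g=\pm1$ on $T_\pm$, and that $\Delta>0$ on $T_+\times T_-$. Then, as $\lambda\to\infty$,*

$$P\{\sup Y>\lambda\}-P\{\sup X>\lambda\}\ge\exp\{-q(1,0)\lambda^2/2-O(\lambda)\}.$$

PROOF. By compactness there are $c>0$ and open sets $N_\pm\supset T_\pm$ such that $h\ge\frac12$ and $\pm g\ge\frac12$ on $N_\pm$, $\Delta\ge c$ on $N_+\times N_-$, and $h\le1-c$ off $N_+\cup N_-$.

Restrict all processes to a finite set $T'$ that meets both $T_+$ and $T_-$. Take $X$ and $Y$ independent and put

$$X_\theta=\sqrt{1-\theta}\,X+\sqrt\theta\,Y+\sigma\zeta,$$

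where the $\zeta(t)$ are further independent standard normals and $\sigma>0$. The identity of Plackett (1954) gives

$$\frac d{d\theta}P\{\max X_\theta>\lambda\}=\sum_{\{s,t\}}\Delta(s,t)p_{st}\ \ge\ c\sum_{s\in N_+,\,t\in N_-}p_{st}.\tag{2.1}$$

Here $p_{st}$ is the density of $(X_\theta(s),X_\theta(t))$ at $(\lambda,\lambda)$, multiplied by the conditional probability that all other coordinates are at most $\lambda$.

Write $X_\theta=\sqrt\theta(\xi_1h+\xi_2g)+R$, where $R$ is independent of $\xi$, and let $\pi_\theta$ be the density of $\sqrt\theta\,\xi$. For $s\in N_+$ and $t\in N_-$, the number $J_{st}=|h(s)g(t)-h(t)g(s)|$ lies between $\frac12$ and $2\|g\|_\infty$. Hence there is a unique $\omega=\omega_{st}\in\mathbb R^2$ for which $\omega_1h+\omega_2g+R$ equals $\lambda$ at both $s$ and $t$. Conditioning on $R$ gives

$$p_{st}=J_{st}^{-1}E\big[\pi_\theta(\omega_{st});\ \omega_1h+\omega_2g+R\le\lambda\text{ on }T'\big].\tag{2.2}$$

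(Both sides are continuous in the levels because $\sigma>0$, so there is no exceptional set of $\lambda$.)

There is an $L$, independent of $T'$ and $\theta$, such that $\max|R|\le L$ with probability at least $\frac12$ once $\sigma$ is small. On this event define, for $|r|\le2L$,

$$f_\pm(r)=\min_{t\in T'\cap N_\pm}\frac{\lambda-rg(t)-R(t)}{h(t)}.$$

For large $\lambda$ we have $f_\pm(r)=\lambda+O(1)$, and

$$f_+(2L)\le\lambda-L\le f_-(2L),\qquad f_-(-2L)\le\lambda-L\le f_+(-2L).$$

So $f_+(r)=f_-(r)=:f$ for some $r$. The function $fh+rg+R$ is at most $\lambda$ on $T'\cap(N_+\cup N_-)$, with equality at some $s\in N_+$ and some $t\in N_-$. Elsewhere on $T'$ it is at most $(1-c)\lambda+O(1)<\lambda$. Thus the event in (2.2) occurs for at least one pair $(s,t)$, with $\omega_{st}=(\lambda,0)+O(1)$.

It follows that for $1-\lambda^{-2}\le\theta\le1$ the right side of (2.1) is at least $\exp\{-q(1,0)\lambda^2/2-O(\lambda)\}$, with constants independent of $T'$ and $\sigma$. For other $\theta$ it is nonnegative. Integrate over $\theta$, let $\sigma\downarrow0$, and then let $T'$ increase to a dense subset of $T$. ∎

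**3. An exchange of mass.** In this section and the next, $F$ is tail-maximal and has uniform marginals. For $a\in S$ put

$$\phi_i(s,a)=\max_{j\ne i}F_{ij}(s,a_j),\qquad K_{ij}(a)=F_{ij}(a_i,a_j),\qquad K_i(a)=\max_{j\ne i}K_{ij}(a).$$

Let $\langle u\rangle$ denote the point of $[\frac14,\frac12]$ nearest to $u$.

THEOREM 3.1. *If $a,b\in S$ and $a_i<b_i$, then*

$$\langle K_i(b)\rangle\le\langle\phi_i(b_i,a)\rangle.\tag{3.1}$$

We first rule out mass that lies in no orthant of probability near $\frac12$.

LEMMA 3.1. *$F(b)\le\frac12$ for every $b\in S$.*

PROOF. If not, there is an open cube $Q$ about $b$ at whose lower corner $F$ has a value $v>\frac12$. Then $0<\mu(Q)<\frac12$. Let $F'$ be obtained by translating the mass in $Q$ by $(2,-2,\dots,-2)$, and construct both fields from the same noise $W=W_\mu$.

Let $\mathcal A$ be the class of orthants with corner in $[0,1]^k$ that miss $Q$. The variables $W(A)$, $A\in\mathcal A$, occur in both fields. The other variables of $W_F$ have variance at most $v(1-v)<\frac14$. The field $W_{F'}$ also contains $W(B)$, where $B=Q\cup\{x_2\le t\}$ and $t\ge0$ is chosen so that $\mu(B)=\frac12$.

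For $A\in\mathcal A$ write $W(A)=r(A)W(B)+Z(A)$, with $Z$ bounded and independent of $W(B)$. Here

$$r(A)=4\mu(A\cap B)-2\mu(A)\le2\mu(A\cap B)\le1-2\mu(Q).$$

Consequently

$$P\Big\{W(B)>\lambda\ge\sup_{\mathcal A}W\Big\}\ge P\{\lambda<W(B)<\lambda+1\}\,P\Big\{\sup_{\mathcal A}Z\le2\mu(Q)\lambda-1\Big\}=e^{-(2+o(1))\lambda^2}.$$

By (1.4), this eventually exceeds the probability that one of the other variables of $W_F$ is above $\lambda$. So (1.2) holds, a contradiction. ∎

PROOF OF THEOREM 3.1. Take $i=1$ and suppose that (3.1) fails. Then there are $j\ne1$ and $\kappa\in(\frac14,\frac12)$ with

$$\phi_1(b_1,a)<\kappa<F_{1j}(b_1,b_j).$$

In particular $a_j<b_j$. We shall construct an $F'$ satisfying (1.2).

Observe that $F(a\vee b)\le\frac12$. If $a\le b$ this is Lemma 3.1. Otherwise $a_l>b_l$ for some $l\ne1$, and $F(a\vee b)\le F_{1l}(b_1,a_l)<\kappa$. By raising the coordinates of $a\vee b$ other than the first and the $j$th, we therefore find $z\in[0,1]^k$ with

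$$z\ge a\vee b,\qquad z_1=b_1,\qquad z_j=b_j,\qquad v:=F(z)\in(\kappa,\tfrac12].\tag{3.2}$$

*The new distribution.* Let $\varepsilon>0$ be small, with $4\varepsilon<b_1-a_1$ and $2\varepsilon<b_j-a_j$. Let $\nu_a,\nu_b$ be $\mu$ conditioned on the open cubes of half-side $\varepsilon$ about $a$ and $b$. Translate $\nu_a$ along the first axis until the centre of its cube has first coordinate $b_1+2\varepsilon$, and call the result $\nu_a'$. In the same way translate $\nu_b$ to first coordinate $a_1+2\varepsilon$, obtaining $\nu_b'$. Choose $0<\delta\le\varepsilon$ with $2\delta(\nu_a+\nu_b)\le\mu$, and let $F'$ be the d.f. of

$$\mu'=\mu+\delta(\nu_a'+\nu_b'-\nu_a-\nu_b).$$

Note that $\mu'\ge\delta(\nu_a'+\nu_b'+\nu_b)$.

Write points of $\mathbb R^k$ as $(s,y)$ with $y\in\mathbb R^{k-1}$, and let $y^0=(a_2+\varepsilon,\dots,a_k+\varepsilon)$. For small $\varepsilon$, Lemma 2.1 applies with

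$$U=\{s\le b_1+3\varepsilon\},\qquad V=\{y\not\ge y^0\}.$$

Indeed $F=F'$ on $U^c$, which is closed under $\wedge$, and both d.f.s are at most $\phi_1(b_1,a)+6\varepsilon$ at the minimum of a point of $U$ and a point of $V$. It remains to compare the two fields on $V^c$.

*Ordering the covariances.* The difference $D=F-F'$ is

$$D(x)=\delta(\nu_a-\nu_a')((-\infty,x])-\delta(\nu_b'-\nu_b)((-\infty,x]).$$

On $V^c$ the first term depends only on $s$, is nonnegative, and equals $\delta$ for $a_1+\varepsilon\le s\le b_1+\varepsilon$. The term subtracted from it lies in $[0,\delta]$, is nondecreasing in $y$, and vanishes for $s$ outside that interval. Hence, on $V^c$, $D$ is nonnegative and nonincreasing in $y$.

All the mass of $\mu$ and $\mu'$ lies in $(-1,2)^k$, and $F(2,y)=F'(2,y)$. Let

$$T=\{(y,u):\ y^0\le y\le(2,\dots,2),\ 0\le u\le F(2,y)\}.$$

For $t=(y,u)\in T$ let $s,s'$ be the least numbers in $[-1,2]$ with $F(s,y)=F'(s',y)=u$. Since $D\ge0$, we have $s\le s'$. Let $A_t\subset A_t'$ be the orthants at $(s,y)$ and $(s',y)$, and set

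$$X(t)=W_\mu(A_t),\qquad Y(t)=W_{\mu'}(A_t').$$

These processes have equal variances, and their suprema are those of $W_F$ and $W_{F'}$ over $V^c$. They have continuous paths, because $\mu(A_t\triangle A_{\tilde t})$ and $\mu'(A_t'\triangle A_{\tilde t}')$ are at most $2\|y-\tilde y\|_1+|u-\tilde u|$.

If $y^0\le w\le y$, then

$$F'(s',w)-F'(s,w)\le F'(s',y)-F'(s,y)=D(s,y)\le D(s,w),$$

so that $F'(s',w)\le F(s,w)$. Apply this to both $t$ and $\tilde t$ with $w=y\wedge\tilde y$, and take the minimum of the two inequalities. The result is

$$\Delta(t,\tilde t)=\mu(A_t\cap A_{\tilde t})-\mu'(A_t'\cap A_{\tilde t}')\ge0.$$

*Strict inequality.* Define continuous functions on $T$ by

$$\alpha(t)=\nu_a'(A_t'),\qquad\beta(t)=\nu_b'(A_t'),\qquad\gamma(t)=\nu_b(A_t').$$

If $\alpha>0$, then $s'>b_1+\varepsilon$ and so $\beta=\gamma$. It follows that $\alpha+\beta-2\gamma\le1$, with equality only if $(\alpha,\beta,\gamma)$ is $(1,0,0)$ or $(0,1,0)$. Call these types $+$ and $-$.

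For either type $\nu_a(A_t')=1$, so $\mu(A_t')=\mu'(A_t')=\mu(A_t)$. Thus $A_t$ and $A_t'$ differ by a $\mu$-null set. If $t$ and $\tilde t$ have opposite types, we conclude that

$$\Delta(t,\tilde t)=(\mu-\mu')(A_t'\cap A_{\tilde t}')=\delta.\tag{3.3}$$

Let $x^+$ be $z+(\varepsilon,\dots,\varepsilon)$ with its first coordinate replaced by $b_1+3\varepsilon$ and its $j$th by $b_j-\varepsilon$. Let $x^-$ be $z+(\varepsilon,\dots,\varepsilon)$ with its first coordinate replaced by $b_1-\varepsilon$. Both points lie in $V^c$, and up to $\mu'$-null sets their orthants are sets $A_t'$ of types $+$ and $-$. Let $B_1$ be the intersection of these two orthants and $B_0$ the complement of their union. For $0<\eta<1$ put

$$h(t)=(1-\eta)\big[\mu'(A_t'\mid B_1)-\mu'(A_t'\mid B_0)\big]+\eta(\alpha+\beta-2\gamma)(t),\qquad g=\alpha-\beta.$$

Then $h\le1$. Every point of $\{h=1\}$ has type $+$ or $-$, both types occur there, and $g=\pm1$ accordingly.

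We can write $h(t)=\int_{A_t'}\dot h\,d\mu'$ and $g(t)=\int_{A_t'}\dot g\,d\mu'$, where $\dot h,\dot g$ are the densities of the signed measures that define $h$ and $g$. They are bounded, linearly independent and of mean zero. Regressing $Y$ on $W_{\mu'}(\dot h)$ and $W_{\mu'}(\dot g)$ gives the decomposition required in Lemma 2.2, with $q(\xi)=\|\xi_1\dot h+\xi_2\dot g\|^2_{L^2(\mu')}$. By (3.2),

$$\lim_{\varepsilon\to0}\lim_{\eta\to0}q(1,0)=\lim_{\varepsilon\to0}\Big(\frac1{\mu'(B_1)}+\frac1{\mu'(B_0)}\Big)=\frac1{v(1-v)}<\frac1{\kappa(1-\kappa)}.$$

Fix $\varepsilon$, and then $\eta$, so that $q(1,0)<1/[\kappa(1-\kappa)]$. By (3.3), Lemma 2.2 applies, and for large $\lambda$ its lower bound exceeds the error in Lemma 2.1. This gives (1.2), contrary to tail-maximality. ∎

**4. The support of a tail-maximal distribution.** We now prove Theorem 1.2, using only (3.1) and the uniformity of the marginals. Since $F_{ij}$ is 1-Lipschitz in each variable, (3.1) implies

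$$\langle K_i(b)\rangle\le\langle K_i(a)\rangle+b_i-a_i\qquad(a,b\in S,\ a_i<b_i).\tag{4.1}$$

Say that coordinate $i$ is *active* at $a\in S$ if $\frac14<K_i(a)<\frac12$. In that case call $j\neq i$ a *partner* of $i$ at $a$ if $K_{ij}(a)=K_i(a)$ and

$$\text{no }b\in S\text{ satisfies both }\ 0<b_i-a_i<\tfrac12-K_i(a)\ \text{ and }\ b_j>a_j.\tag{4.2}$$

The set on which $j$ is a partner of $i$ is a countable union of Borel sets that are countermonotone in $\{i,j\}$. To see this, intersect it with $\{K_i\le\frac12-\eta\}$ and with slabs of width less than $\eta$ in direction $i$. Our goal is therefore to find, on a set of positive probability, partnerships in two different pairs.

LEMMA 4.1. *At $\mu$-almost every point, each active coordinate has a partner.*

PROOF. Let coordinate 1 be active at $a$. We first show that $j$ is a partner provided that

$$K_{1j}(a)=K_1(a)\quad\text{and}\quad F_{1j}(a_1,t)>K_{1j}(a)\ \text{ for all }t>a_j.\tag{4.3}$$

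Let $0<\eta<\frac12-K_1(a)$, and let $b$ maximize the $j$th coordinate over the closure of $S\cap\{a_1<x_1\le a_1+\eta\}$. (If this set is empty, there is nothing to prove.) By (4.1) and continuity, $K_{1j}(b)\le K_{1j}(a)+b_1-a_1$. By the choice of $b$, $K_{1j}(b)=F_{1j}(a_1,b_j)+b_1-a_1$. Hence (4.3) forces $b_j\le a_j$, which gives (4.2).

Now suppose that, on a set $E\subset S$ of positive measure, coordinate 1 is active and no $j$ satisfies (4.3). After shrinking $E$, there are an $\varepsilon>0$ and an index set $J$ such that $E$ has diameter less than $\varepsilon$ and, for all $a\in E$,

$$F_{1j}(a_1,a_j+\varepsilon)=K_{1j}(a)=K_1(a)\quad(j\in J),\qquad K_{1l}(a)\le K_1(a)-\varepsilon\quad(l\notin J,\ l\ne1).$$

Choose $a,c,b\in E$, no two sharing a coordinate, with $a_1<c_1<b_1$. Let $j\in J$. If $c_j<a_j$, the support point $a$ would be interior to the null set $\{x_1\le c_1,\ c_j<x_j\le c_j+\varepsilon\}$. So $a_j<c_j$, and likewise $c_j<b_j$. Since $c\in S$, this gives $F_{1j}(b_1,a_j)<K_{1j}(b)=K_1(b)$.

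For the remaining $l\ne1$ we have $F_{1l}(b_1,a_l)<K_{1l}(b)+\varepsilon\le K_1(b)$. Thus $\phi_1(b_1,a)<K_1(b)\in(\frac14,\frac12)$, contradicting (3.1). ∎

For $s\in[0,1]$ define

$$\psi_i(s)=\max\{\langle K_i(a)\rangle:\ a\in S,\ a_i=s\}.$$

Then $\psi_i(0)=\frac14$, and $\psi_i(s)-s$ is nonincreasing by (4.1). So $\psi_i$ is differentiable almost everywhere, with

$$\psi_i'\le1,\qquad\int_0^1\psi_i'(s)\,ds\ge\psi_i(1)-\psi_i(0)\ge0.\tag{4.4}$$

Also by (4.1), $\langle K_i(a)\rangle=\psi_i(a_i)$ whenever $a_i<1$ is a continuity point of $\psi_i$, and hence for $\mu$-almost every $a$. Put

$$m_i=\max\psi_i,\qquad m=\max_im_i,\qquad C_i=\{s:\ \tfrac14<\psi_i(s)<\tfrac12,\ \psi_i'(s)>0\}.$$

The next lemma says that the functions $\psi_i$ rise slowly. We write $|\cdot|$ for Lebesgue measure.

LEMMA 4.2. $\sum_i|C_i|\ge6(m-\frac14)$.

PROOF. Let $r(v)$ be the number of indices $j$ with $m_j\ge v$. Fix $s\in C_i\cap(0,1)$, and write $v=\psi_i(s)$ and $r=r(v)$. For small $\eta$, coordinate $i$ is active and has a partner at almost every point $a$ of the slab $s<x_i<s+\eta$. Any such partner $j$ has $m_j\ge\psi_i(a_i)$, and hence $m_j\ge v$ if $\eta$ is small enough. So $r\ge2$, and some fixed $j$ is a partner on a subset $E$ of the slab with $\mu(E)\ge\eta/(r-1)$. We may assume that $K_{ij}(a)=\psi_i(a_i)<\frac12-\eta$ on $E$.

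By (4.2), $E$ is countermonotone in $\{i,j\}$. For $a,b\in E$ with $a_i<b_i$ we therefore have

$$\psi_i(b_i)-\psi_i(a_i)\le\mu\{a_i<x_i\le b_i,\ x_j\le b_j\}\le b_i-a_i-\mu(E\cap\{a_i<x_i<b_i\}).$$

Let $a_i$ and $b_i$ approach their extreme values over $E$, and use the monotonicity of $\psi_i(s)-s$. This gives $\psi_i(s+\eta)-\psi_i(s)\le\eta-\mu(E)$. Hence

$$\psi_i'(s)\le1-\frac1{r-1}\le\frac r6,$$

where the second inequality is equivalent to $(r-3)(r-4)\ge0$.

Let $\Theta(u)=\int_{1/4}^u6\,dv/r(v)$ for $u\le m$. This function is increasing and piecewise linear, and $\Theta(\psi_i(s))-6s$ is nonincreasing. Since $\psi_i'=0$ almost everywhere on each level set of $\psi_i$, the derivative of $\Theta\circ\psi_i$ is almost everywhere at most the indicator of $C_i$. Therefore $\Theta(m_i)\le|C_i|$. Finally, $\sum_i\Theta(m_i)=6(m-\frac14)$. ∎

LEMMA 4.3. *At almost every point $a$ where $i$ and $j$ are partners of each other,*

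$$\psi_i'(a_i)+\psi_j'(a_j)\le0,$$

*and the inequality is strict unless both terms vanish.*

PROOF. Let $E$ be the set of such points at which both derivatives exist and $K_{ij}(a)=\psi_i(a_i)=\psi_j(a_j)$. Take $a,b\in E$ whose projections on the $(i,j)$ plane are close. By (4.2) we may label them so that $a_i\le b_i$ and $b_j\le a_j$.

Let $\bar F(s,t)=\mu\{x_i>s,\ x_j>t\}$. Applying (4.2) to coordinate $i$ at $a$, and to coordinate $j$ at $b$, gives

$$\bar F(a_i,a_j)=\bar F(b_i,a_j)=\bar F(b_i,b_j).$$

Since $F_{ij}(s,t)=s+t-1+\bar F(s,t)$, it follows that

$$\psi_i(b_i)-\psi_i(a_i)=\psi_j(b_j)-\psi_j(a_j)=(b_i-a_i)+(b_j-a_j).$$

This identity is symmetric in $a$ and $b$. For almost every $a\in E$, the projection of $a$ is not isolated in the projection of $E$. Letting the projection of $b$ tend to that of $a$, we see that the matrix

$$\begin{pmatrix}1-\psi_i'(a_i)&1\\1&1-\psi_j'(a_j)\end{pmatrix}$$

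is singular. Its diagonal entries are nonnegative by (4.4), and their product is 1. Their sum is therefore at least 2, with equality only if both equal 1. ∎

PROOF OF THEOREM 1.2. Suppose the conclusion fails. Then at almost every point all partnerships involve one and the same unordered pair. By Lemma 4.1, at most two coordinates are active there, and if two are active they are partners of each other.

By Lemma 4.3 the events $\{a_i\in C_i\}$ are then disjoint up to null sets, so $\sum_i|C_i|\le1$. Lemma 4.2 now gives $m\le\frac5{12}<\frac12$.

Because $m<\frac12$, a partner of an active coordinate is itself active. So almost every point has either no active coordinate or exactly two. For an inactive coordinate, $\psi_i(a_i)=\frac14$ and $\psi_i'(a_i)=0$ almost surely. By Lemma 4.3,

$$\sum_i\psi_i'(a_i)\le0\quad\text{for $\mu$-almost every }a,$$

with strict inequality when $a_i\in C_i$ for some $i$. By (4.4), the left side has nonnegative $\mu$-integral. Hence every $C_i$ is null, and a second use of Lemma 4.2 gives $m=\frac14$.

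Thus $a_i+a_j-1\le K_{ij}(a)\le\frac14$ on $S$ for all $i\ne j$. The events $\{a_i>\frac58\}$, $i=1,2,3$, are then disjoint on $S$, although each has probability $\frac38$. This contradiction proves the theorem. ∎

REMARK. Condition (3.1) can be satisfied in every dimension. Choose $l$ uniformly from $\{1,\dots,k\}$ and $u$ uniformly from $[0,1/k]$, and set $x_l=1-u$ and $x_i=(k-1)u$ for $i\ne l$. For $k=2$ this is $G$. At each support point all the $K_{ij}$ equal $(k-2)u$. Moreover, if $a_i<b_i$ on the support, then $a_j\ge b_j$ for some $j\ne i$, and (3.1) follows. So (3.1) alone cannot prove Theorem 1.1.

**5. The lower tail.** Put $\Phi_F(\lambda)=-\log P\{M_F\le\lambda\}$. We need an upper bound on $\Phi$ for the component found in Theorem 1.2, and an example for which $\Phi$ is of larger order.

Both estimates are adaptations of known small-ball bounds. For the Brownian sheet based on Lebesgue measure, the order in Lemma 5.1 is that of Dunker, Kühn, Lifshits and Linde (1999), and the order in Lemma 5.2 is the $L^2$ order found by Csáki (1984). The sharp order in the supremum norm is treated by Talagrand (1994) in the plane, and by Bilyk, Neumayer and Ullrich (2026) and Wengiel (2026) in higher dimensions. We do not need those deeper results. We do need arbitrary measures in the first lemma and a one-sided event in the second, so we give proofs.

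LEMMA 5.1. *For every continuous d.f. $F$ on $\mathbb R^d$, $d\ge1$, and all small $\lambda$,*

$$-\log P\{\|W_F\|_\infty\le\lambda\}\le C_d\,\lambda^{-2}\log^{2d-1}(1/\lambda).$$

PROOF. We use the median splitting familiar from range searching. Consider a measure on $\mathbb R^d$ with continuous marginals and total mass $2^nw$. We claim that there is a space of functions of dimension at most $2^n(n+1)^{d-1}$ that approximates the indicator of every orthant with squared $L^2$ error at most $(n+1)^{d-1}w$.

For $n=0$ take the zero space, and for $d=1$ use $2^n$ intervals of mass $w$. Otherwise split the measure at a median of $x_1$. An orthant either misses the upper half, or acts on the lower half as an orthant in the other $d-1$ coordinates. Use the spaces for $(d,n-1)$ on both halves, together with the space for $(d-1,n-1)$ on the lower half. The claim follows by induction, because $n^{d-1}+n^{d-2}\le(n+1)^{d-1}$.

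Let $L_n$ be the space obtained for $\mu$ with $w=2^{-n}$. Let $R_n$ be the residual of $W_F$ after regression on $\{W_\mu(f):f\in L_0+\dots+L_n\}$. Its variances are at most $2^{-n}(n+1)^{d-1}$, and its increments have variances no larger than those of $W_F$. Dudley's bound gives

$$E\|R_n\|_\infty\le e_n:=C2^{-n/2}(n+1)^{d/2}.$$

For each $N$ we have the decomposition $W_F=G_0+\dots+G_{N-1}+R_N$ into independent terms, where $G_n=R_n-R_{n+1}$. The process $G_n$ has rank at most $d_n=C2^n(n+1)^{d-1}$, and $E\|G_n\|_\infty\le e_n$. Rescaling the Gaussian density and applying Markov's inequality, we get

$$P\{\|G_n\|_\infty\le2te_n\}\ge t^{d_n}/2\qquad(0<t\le1).$$

Take $t=2^{n-N}$, and require also that $\|R_N\|_\infty\le2e_N$. Then $\|W_F\|_\infty\le C'e_N$ with probability at least $\exp(-C'2^NN^{d-1})$. Choosing the least $N$ with $C'e_N\le\lambda$ completes the proof. ∎

LEMMA 5.2. *Let $d=k-1\ge2$, let $V$ be uniform on $[0,1]^d$, and let $H$ be the d.f. of $(V_1,\dots,V_d,-\sum_iV_i)$. There is a $c>0$ such that, for small $\lambda$,*

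$$\Phi_H(\lambda)\ge c\,\lambda^{-2}\log^{2k-4}(1/\lambda).$$

PROOF. For $u\in\mathbb R^d$ let $B(u)=W_H(u,d-\sum_iu_i)$. This is the pinned noise of the event $\{u-V\in\Sigma\}$, where $\Sigma=\{w\ge0:\sum_iw_i\le d\}$. It vanishes off $[0,d+1]^d$. Furthermore $\int B(u)\,du=0$, since the integral over $u$ of the indicator of this event does not depend on $V$. Therefore

$$\int_{[0,1]^d}|B|\le2\int_{\mathbb R^d}B^+\le2(d+1)^dM_H.\tag{5.1}$$

On $[0,1]^d$ the event is simply $\{V\le u\}$, so there $B$ is the usual pinned Brownian sheet.

Let $\Lambda$ be the set of vectors $n$ of $d$ positive integers with $N<\prod_in_i\le2N$. By the classical asymptotic formula for divisor sums, $\#\Lambda\asymp N\log^{d-1}N$. The functions $\prod_i\sqrt2\cos(\pi n_iv_i)$ are orthonormal with mean zero. Hence, on $[0,1]^d$, $B$ is the sum of

$$\Gamma(u)=\sum_{n\in\Lambda}\xi_n\prod_i\frac{\sqrt2\sin(\pi n_iu_i)}{\pi n_i}$$

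and an independent centred Gaussian field, the $\xi_n$ being independent standard normals.

Both the integral and the maximum of $\operatorname{var}\Gamma(u)$ are of order $\#\Lambda/N^2$. So $E\|\Gamma\|_1\ge2c\sqrt{\#\Lambda}/N$ for some $c>0$. As a function of $\xi$, $\|\Gamma\|_1$ has Lipschitz constant at most $1/N$. The inequality of Anderson (1955) and Gaussian concentration give

$$P\Big\{\int_{[0,1]^d}|B|\le c\sqrt{\#\Lambda}/N\Big\}\le\exp(-c^2\,\#\Lambda/2).$$

Combine this with (5.1), taking $N$ to be a sufficiently small multiple of $\lambda^{-2}\log^{d-1}(1/\lambda)$. Then $\#\Lambda\asymp\lambda^{-2}\log^{2d-2}(1/\lambda)$, as required. ∎

PROOF OF THEOREM 1.1. We may assume that $F$ is tail-maximal. Let $E$ be the set given by Theorem 1.2, and let $F^E$ be the d.f. of $\mu$ conditioned on $E$. With $p=\mu(E)/2$, write $F=(1-p)F^*+pF^E$, where $F^*$ is a continuous d.f.

If $E$ is countermonotone in $\{i,j\}$, then on $E$ every condition $x_i\le s$ agrees almost surely with a condition $x_j\ge t$. From each of our two pairs, eliminate in this way a coordinate that does not belong to the other pair. Every orthant then becomes a box in the remaining $k-2$ coordinates, and so a signed sum of at most $2^{k-2}$ orthants in $\mathbb R^{k-2}$. Lemma 5.1 gives

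$$\Phi_{F^E}(\lambda)=O\big(\lambda^{-2}\log^{2k-5}(1/\lambda)\big).$$

A comparison of covariances shows that $W_F$ has the law of

$$\sqrt{1-p}\,W_{F^*}+\sqrt p\,W_{F^E}+\sqrt{p(1-p)}\,\xi\,(F^*-F^E),$$

where the three terms are independent and $\xi$ is standard normal. Fix $1<\rho<(1-p)^{-1/2}$ and put $c=(1-\rho\sqrt{1-p})/2$. The events $\{M_{F^*}\le\rho\lambda\}$, $\{M_{F^E}\le c\lambda\}$ and $\{|\xi|\le c\lambda\}$ together imply $M_F\le\lambda$. Hence, for small $\lambda$,

$$\Phi_F(\lambda)\le\Phi_{F^*}(\rho\lambda)+C\lambda^{-2}\log^{2k-5}(1/\lambda).\tag{5.2}$$

If (1.3) holds with $F'=F^*$, we are done. Otherwise $\Phi_{F^*}\le\rho\,\Phi_F$ near zero. By (5.2), the function $\ell(\lambda)=\lambda^2\Phi_F(\lambda)$ then satisfies

$$\ell(\lambda)\le\rho^{-1}\ell(\rho\lambda)+C\log^{2k-5}(1/\lambda)\qquad(\lambda\le\lambda_0).$$

By Lemma 5.1, $\ell$ is bounded on $[\lambda_0,\rho\lambda_0]$. Iteration gives $\ell(\lambda)=O(\log^{2k-5}(1/\lambda))$. By Lemma 5.2, $\Phi_H/\Phi_F\to\infty$ as $\lambda\downarrow0$, so (1.3) holds with $F'=H$.

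Finally, $0<P\{M_F\le\lambda\}<1$ for all $\lambda>0$. Each of (1.2) and (1.3) therefore shows that $F$ is not least favourable. ∎

PROOF OF COROLLARY 1.1. Suppose that $F^{(n)}$ makes $T_n$ stochastically largest for infinitely many $n$. We may give each $F^{(n)}$ uniform marginals, and pass to a subsequence that converges uniformly to a continuous d.f. $F$.

The central limit theorem under sequences of measures (van der Vaart and Wellner, 1996, Section 2.8.3) states that, on a Vapnik–Červonenkis class such as the orthants, uniform convergence of the covariance semimetrics implies weak convergence of the empirical processes. Hence $T_n(F^{(n)})$ converges in law to $M_F$ along the subsequence. For every continuous $F'$, $T_n(F')$ converges in law to $M_{F'}$. Since stochastic order is preserved under weak limits, $F$ would be least favourable, contradicting Theorem 1.1. ∎

REMARK. The proof uses both ends of the range of $\lambda$. It does not decide whether, for $k\ge3$, a single distribution can be worst for all sufficiently large $\lambda$, although it shows that any such distribution must satisfy (3.1) and have the singular component of Theorem 1.2. It also does not cover the two-sided statistic.
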